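# The closure of Nash games under variational convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Lopsided convergence of Nikaido–Isoda bifunctions ensures that cluster points of equilibria of approximating games are equilibria of a limit game. A sequence of games, however, need not have any subsequence whose limit is a game. We determine all the limits that occur, for two or more agents with compact metric strategy spaces without isolated points. A limit is a rule that assigns to each continuous perturbation of the costs the set of limits of near-equilibria, and every sequence of games has a subsequence converging to such a rule. In pure strategies, the limits are exactly the Maskin monotone rules with closed graph. In mixed strategies, for games with continuous costs and uncoupled compact constraint sets, the limits are exactly the rules that satisfy an asymptotic form of Maskin monotonicity and whose graphs have sections in the sense of stable homotopy. An example based on the Hopf map shows that homology cannot replace stable homotopy. In both settings every limit is reached by finite games, and also by unconstrained Lipschitz games, with convergence of the exact equilibrium sets under every Lipschitz perturbation.

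**Keywords** Lopsided convergence · Generalized Nash games · Epi-convergence · Closure problem · Maskin monotonicity · Fixed point transfer

**Mathematics Subject Classification** 49J45 · 55M20 · 90C33 · 91A10

## 1 Introduction

Epi-convergence comes with a compactness theorem. From any sequence of minimization problems on a compact metric space one can extract a subsequence that converges to another minimization problem, and the limit remains valid when a continuous function is added to all the objectives [7]. One can therefore study an approximation scheme without knowing its limit in advance.

The approximation theory of games has mostly started from a known limit. Lopsided convergence, introduced in [1] and developed in [14,15], was extended by Royset and Wets [25] to bifunctions with arbitrary domains and thereby to Generalized Nash games. They prove that lop-convergence of the Nikaido–Isoda bifunctions carries equilibria to equilibria, and they verify it for perturbed data and for penalty methods. Other sufficient conditions appear in [6,12,22]. These results do not say what becomes of the equilibria when no limit game is available.

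We answer that question by finding the closure of the class of games. We describe a game by its near-equilibria under all continuous perturbations of the costs. The resulting convergence is implied by lopsided convergence and is sequentially compact. Its limits are *rules*, that is, set-valued mappings from perturbations to strategy profiles. For at least two agents with compact metric strategy spaces without isolated points, we prove the following.

- In pure strategies, a rule is a limit of games if and only if it has a closed graph and is Maskin monotone (Theorem 4.1).
- In mixed strategies, a rule is a limit of games with continuous costs and uncoupled compact constraint sets if and only if it satisfies an asymptotic form of Maskin monotonicity and its graph has a stable section over every finite-dimensional family of perturbations (Theorem 5.3).

The second statement is the main result. Its topological condition is stronger than existence of solutions, and even stronger than having homological degree one (Proposition 5.4). It implies, for example, that variational equilibria under shared convex constraints on the mixed strategies are limits of ordinary Nash equilibria of finite games, whereas no proper refinement of mixed Nash equilibrium is a limit. We impose neither convexity nor a uniform bound on the approximating costs, and we do not determine the closures of those smaller classes.

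Closure problems of this kind are familiar in homogenization; see [3] for elasticity. Simon and Zame [28] showed that limits of equilibria of discretized discontinuous games lead to games with endogenous sharing rules. Our monotonicity condition comes from Maskin's implementation theorem [18] and resembles the consistency axiom of [2]. The proof in pure strategies adapts the modulo games of implementation theory [26]. With finitely many states, Chen et al. [5] implement monotone rules in mixed equilibria using lotteries and transfers, and no topological condition arises.

On the topological side, degree one for the equilibrium graph goes back to Kohlberg and Mertens [16], and homological essentiality to Mertens [21]. The link between parametrized fixed points and stable homotopy is due to Dold [8,9]. Levy [17] shows that semialgebraic fixed-point correspondences are projections of Nash equilibrium correspondences. In our problem the set of agents is prescribed and the parameter is an unknown addition to their costs, so the game has to detect it from their choices. We also use two known devices: duplication of strategies [10,11], and imitation games that compute fixed points [20,27].

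Section 2 gives a motivating example. Section 3 defines the convergence and proves compactness. Sections 4 and 5 treat pure and mixed strategies, and Sect. 6 draws consequences.

Throughout, $A=\{1,\dots,n\}$ with $n\ge2$, and each $X_a$ is a nonempty compact metric space without isolated points. Let $P_a$ be the space of probability measures on $X_a$ with the Kantorovich metric. The products $X=\prod_aX_a$ and $P=\prod_aP_a$ carry the maximum metric, denoted by $d$. Sets converge in the sense of Painlevé–Kuratowski.

## 2 Motivation

### 2.1 Games and gap functions

A *game* $c$ consists of costs $c_a:X\to\mathbb R$ and constraint mappings $D_a:X_{-a}\rightrightarrows X_a$. As in [25], let
$$C=\{x: x_a\in D_a(x_{-a})\ \forall a\},\qquad D(x)=\prod_aD_a(x_{-a}).$$
The Nikaido–Isoda bifunction is
$$F(x,y)=\sum_a\big[c_a(x)-c_a(y_a,x_{-a})\big],\qquad x\in C,\ y\in D(x).$$
The *gap* is $\gamma(x;c)=\sup_{y\in D(x)}F(x,y)$ for $x\in C$, and $\infty$ otherwise. It is nonnegative and vanishes exactly at the equilibria.

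A game is *classical* if the $D_a$ are constant nonempty compact sets and the costs are continuous on their product. Such a game is *finite* if the $D_a$ are finite and *unconstrained* if $D_a=X_a$. For a classical game and $\mu\in P$, extend the costs by integration and put
$$\gamma(\mu;c)=\sum_a\Big[c_a(\mu)-\min_{y\in D_a}c_a(y,\mu_{-a})\Big]$$
if each $\mu_a$ is supported in $D_a$, and $\gamma(\mu;c)=\infty$ otherwise.

We treat two settings in parallel. In the *pure setting*, $S=X$ and all games are admitted. In the *mixed setting*, $S=P$ and only classical games are admitted. In both,
$$\operatorname{Eq}(c)=\{s\in S:\gamma(s;c)=0\}.$$

The space of *perturbations* $\mathcal G$ consists of the $n$-tuples $g=(g_a)$ of continuous functions on $X$, with the supremum norm. A perturbation is *separable* if each $g_a$ depends only on $x_a$. The game $c+g$ has costs $c_a+g_a$ and the constraints of $c$. We also view $h\in\mathcal G$ as an unconstrained game. Then $\gamma(\cdot\,;h)$ is continuous, and
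$$\gamma(s;c+h)\le\gamma(s;c)+\gamma(s;h),\qquad \gamma(s;h)\le2n\|h\|.\tag{2.1}$$

### 2.2 A limit that is not a game

Consider the unconstrained games on $[0,1]^2$ with $c^\nu_1(x)=x_1\sin(\nu x_2)$ and $c_2^\nu=0$. A vanishing change in $x_2$ can give $\sin(\nu x_2)$ any value in $[-1,1]$. Hence, along any subsequence, the limits of pure profiles whose gaps in $c^\nu+g$ tend to zero form the set
$$E(g)=\bigcup_{p\in[-1,1]}\operatorname{Eq}(g_1+px_1,\ g_2).$$
The point $\bar x=(\frac12,0)$ belongs to $E(g)$ for both of $g=(\pm(x_1-\frac12),0)$, but not for $g=(-|x_1-\frac12|,0)$.

In any game, if $\bar x$ is an equilibrium under the first two perturbations, then it is also one under their pointwise minimum, which is the third. Thus no game, however discontinuous or constrained, describes the limit of these smooth games.

## 3 Convergence of games

### 3.1 Definition

A *rule* is a mapping $E:\mathcal G\rightrightarrows S$, possibly with empty values.

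**Definition 3.1** (*Convergence to a rule*) Games $c^\nu$ converge to $E$, written $c^\nu\to E$, if for every $g\in\mathcal G$:

(a) whenever $s^\nu\to s$ and $\gamma(s^\nu;c^\nu+g)\to0$ along a subsequence, $s\in E(g)$;

(b) for every $s\in E(g)$ there are $s^\nu\to s$ with $\gamma(s^\nu;c^\nu+g)\to0$.

The games *realize $E$ exactly* if, in addition, $\operatorname{Eq}(c^\nu+g)\to E(g)$ for every Lipschitz $g$.

When the limit is a game, this is lopsided convergence with its first condition tested on fewer sequences. Call a convergent subsequence $x^\nu\to x$ *supportable* if $\gamma(x^\nu;c^\nu+g)\to0$ for some $g\in\mathcal G$.

**Proposition 3.2** (Relation to lop-convergence) *In the pure setting, let $c^\nu$ and $c$ have Nikaido–Isoda bifunctions $F^\nu$ and $F$. Then $c^\nu\to\operatorname{Eq}(c+\cdot)$ provided that:*

(L1) *for every supportable $x^\nu\to x$, one has $x\in C$, and every $y\in D(x)$ is a limit of points $y^\nu\in D^\nu(x^\nu)$ with $\liminf F^\nu(x^\nu,y^\nu)\ge F(x,y)$;*

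(L2) *every $x\in C$ is a limit of points $x^\nu$, eventually in $C^\nu$, such that along every subsequence with $y^\nu\in D^\nu(x^\nu)\to y$, one has $\limsup F^\nu(x^\nu,y^\nu)\le F(x,y)$ if $y\in D(x)$, and $F^\nu(x^\nu,y^\nu)\to-\infty$ otherwise.*

*Both conditions hold if $F^\nu$ lop-converges to $F$ in the sense of [25, Definition 3.1]. They are also necessary for $c^\nu\to\operatorname{Eq}(c+\cdot)$ if $c$ has continuous costs and closed-valued constraint mappings.*

*Proof* Condition (L2) is part (b) of that definition. Part (a) gives (L1), since $F^\nu(x^\nu,\cdot)$ is eventually uniformly bounded above along a supportable sequence.

Let $G$ be the Nikaido–Isoda bifunction of $g$, which is continuous on $X\times X$. If $x^\nu\to x$ and $\gamma(x^\nu;c^\nu+g)\to0$, then (L1) gives $x\in C$ and $(F+G)(x,\cdot)\le0$ on $D(x)$. Next let $x\in\operatorname{Eq}(c+g)$ and take $x^\nu$ from (L2). If $(F^\nu+G)(x^\nu,y^\nu)\ge\delta>0$ along a subsequence, then a cluster point $y$ of $y^\nu$ lies in $D(x)$ and satisfies $(F+G)(x,y)\ge\delta$. This is impossible, and sufficiency follows.

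For the necessity of (L1), let $x^\nu\to x$ be supported by $g$. Then $x\in\operatorname{Eq}(c+g)\subset C$. Fix $a$ and $y_a\in D_a(x_{-a})$, and put $t=c_a(x)-c_a(y_a,x_{-a})$. We need feasible deviations $y_a^\nu\to y_a$ whose gains in $c^\nu$ have lower limit at least $t$. If $y_a=x_a$, take $y_a^\nu=x_a^\nu$.

Otherwise, suppose there are no such deviations. Then there are $\delta>0$, a neighborhood $V$ of $y_a$ with $x_a\notin\operatorname{cl}V$, and a subsequence along which all feasible deviations into $V$ gain at most $t-\delta$. Take a continuous $\psi:X_a\to[0,1]$ that vanishes outside $V$ and has $\psi(y_a)=1$. Define $g'$ by replacing $g_a$ with
$$(1-\psi)\,g_a+\psi\cdot\big(g_a(x)+t-\delta\big).$$
In $c^\nu+g'$, the gain from a deviation into $V$ is a convex combination of two quantities that are uniformly at most $o(1)$. All other gains are eventually unchanged. Hence $x\in\operatorname{Eq}(c+g')$. But deviating to $y_a$ gains $\delta$ in that game, a contradiction.

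For the necessity of (L2), note that $x\in C$ is an equilibrium of $c+g^k$, where
$$g^k_a(x')=-c_a(x')-k\operatorname{dist}\big(x'_a,D_a(x_{-a})\big).$$
A diagonal argument gives $k_\nu\to\infty$ and $x^\nu$ with $k_\nu d(x^\nu,x)\to0$ and $\gamma(x^\nu;c^\nu+g^{k_\nu})\to0$. Uniformly in $y\in D^\nu(x^\nu)$,
$$F^\nu(x^\nu,y)\le\sum_a\Big[c_a(x^\nu)-c_a(y_a,x^\nu_{-a})-k_\nu\operatorname{dist}\big(y_a,D_a(x_{-a})\big)\Big]+o(1).$$
This implies (L2). □

### 3.2 Compactness and monotonicity

**Definition 3.3** (*Monotone rules*) A rule $E$ is *Maskin monotone* if
$$E(g)\cap\operatorname{Eq}(h)\subset E(g+h)\qquad\text{for all }g,h\in\mathcal G.$$
It is *asymptotically monotone* if, for arbitrary $g,g^k\in\mathcal G$,
$$s^k\in E(g^k),\quad s^k\to s,\quad\gamma(s^k;g-g^k)\to0\quad\Longrightarrow\quad s\in E(g).$$

Maskin monotonicity says that a selected profile stays selected when no unilateral deviation becomes more attractive. Asymptotic monotonicity implies this property and, by (2.1), closedness of $\operatorname{gph}E$.

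**Theorem 3.4** (Compactness) *In either setting, every sequence of games has a subsequence converging to a rule. Every limit of games is asymptotically monotone.*

*Proof* Every sequence of functions on a compact metric space has an epi-convergent subsequence [7, Theorem 8.5]. By diagonalization, we may assume that $\min\{1,\gamma(\cdot\,;c^\nu+g)\}$ epi-converges for all $g$ in a countable dense subset of $\mathcal G$. These functions are $2n$-Lipschitz in $g$ by (2.1), so they epi-converge for every $g$. Let $E(g)$ be the zero set of the epi-limit. Then $c^\nu\to E$.

Now let $c^\nu\to E$, and take $s^k,g^k,s,g$ as in Definition 3.3. By Definition 3.1(b) and the continuity of $\gamma(\cdot\,;g-g^k)$, there are increasing indices $\nu_k$ and points $t^k$ with
$$d(t^k,s^k)\le\tfrac1k,\qquad\gamma(t^k;c^{\nu_k}+g^k)\le\tfrac1k,\qquad\gamma(t^k;g-g^k)\le\gamma(s^k;g-g^k)+\tfrac1k.$$
By (2.1), $\gamma(t^k;c^{\nu_k}+g)\to0$. Hence $s\in E(g)$. □

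### 3.3 A criterion for exact realization

It suffices to construct a game for one compact set of perturbations at a time. Below, $O(\eta)$ denotes a quantity bounded by $\eta$ times a constant depending only on $n$.

**Lemma 3.5** (Realization criterion) *In either setting, let $E$ be asymptotically monotone. Suppose that for every compact $\mathcal K\subset\mathcal G$ and every $\eta\in(0,\frac1{10n})$ there is a finite game $c$ such that, for all $g\in\mathcal K$:*

(i) *if $\gamma(s;c+g)\le\varepsilon\le\frac12$, then some $(g',s')\in\operatorname{gph}E$ satisfies $d(s,s')=O(\eta)$ and $\gamma(s';g-g')\le\varepsilon+O(\eta)$;*

(ii) *every point of $E(g)$ is within $O(\eta)$ of a point of $\operatorname{Eq}(c+g)$.*

*Then $E$ is realized exactly by finite games, and also by unconstrained games with Lipschitz costs.*

*Proof* Fix a countable dense subset of $\operatorname{gph}E$. Let $\mathcal K_\nu$ consist of the perturbations appearing in its first $\nu$ elements, together with all $\nu$-Lipschitz perturbations of norm at most $\nu$. Apply the hypothesis to $\mathcal K_\nu$ and $\eta_\nu\to0$ to obtain $c^\nu$.

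Suppose that $s^\nu\to s$ and $\gamma(s^\nu;c^\nu+g)\to0$ along a subsequence. Choose $g^\nu\in\mathcal K_\nu$ converging to $g$. By (i) and (2.1), there are $(h^\nu,t^\nu)\in\operatorname{gph}E$ with $t^\nu\to s$ and $\gamma(t^\nu;g-h^\nu)\to0$. Hence $s\in E(g)$, which is Definition 3.1(a). Together with (ii), this gives $\operatorname{Eq}(c^\nu+g)\to E(g)$ for all $g\in\bigcup_\nu\mathcal K_\nu$. Definition 3.1(b) therefore holds on a dense subset of $\operatorname{gph}E$. It extends to the whole graph by (2.1) and diagonalization.

To remove the constraints $D_a^\nu$, extend the costs from $\prod_aD_a^\nu$ to $L$-Lipschitz functions on $X$, with $L=L_\nu\ge\nu$. Define an unconstrained game by
$$\hat c^\nu_a(x)=c^\nu_a(x)+(\nu+2)L\operatorname{dist}(x_a,D^\nu_a).$$
Let $g$ be $\nu$-Lipschitz. In $\hat c^\nu+g$, moving $x_a$ to a nearest point of $D_a^\nu$ saves agent $a$ at least $\nu L\operatorname{dist}(x_a,D_a^\nu)$. The two games thus have the same gaps at profiles supported in $\prod_aD_a^\nu$.

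For any profile $s$, let $\bar s$ be its image under Borel nearest-point maps, and let $t$ be the sum of the expected distances moved. Then $d(s,\bar s)\le t\le\gamma(s;\hat c^\nu+g)/(\nu L)$, and
$$\gamma(\bar s;c^\nu+g)\le\gamma(s;\hat c^\nu+g)+4nLt\le(1+4n/\nu)\,\gamma(s;\hat c^\nu+g).$$
In particular, the two games have the same equilibria. Applying these estimates to $\nu$-Lipschitz approximations of an arbitrary $g$ shows that $\hat c^\nu\to E$. □

**Common data.** Both constructions below start as follows. Given $\mathcal K$ and $\eta$, choose a finite, possibly empty, $\eta$-net
$$\{(g^j,s^j):j\in J\}\quad\text{in the compact set}\quad\operatorname{gph}E\cap(\mathcal K\times S).$$
Choose $r\in(0,\eta]$ such that $|g_a(x)-g_a(x')|\le\eta$ whenever $g\in\mathcal K$ and $d(x,x')\le r$. Choose finite sets $\Xi_a\subset X_a$ such that the open $r$-balls around their points cover $X_a$.

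A strategy of agent $a$ will consist of an *action* $\xi_a\in\Xi_a$ and a *report* from a finite set. Since $X_a$ has no isolated points, we can represent these strategies by distinct points of $X_a$, each within an arbitrarily small distance $\rho\le r$ of its action. For $g\in\mathcal K$, the value of $g_a$ at a strategy profile then differs from $g_a(\xi)$ by at most $\eta$.

## 4 Closure in pure strategies

**Theorem 4.1** (Limits of games in pure strategies) *For a rule $E:\mathcal G\rightrightarrows X$, the following are equivalent:*

(a) *$E$ is a limit of games;*

(b) *$E$ is Maskin monotone and has a closed graph;*

(c) *$E$ is realized exactly by finite games, and also by unconstrained games with Lipschitz costs.*

*Proof* Clearly (c) implies (a), and (a) implies (b) by Theorem 3.4. Assume (b).

We first show that $E$ is asymptotically monotone. Let $x^k\in E(g^k)$, $x^k\to x$, $h^k=g-g^k$ and $\varepsilon_k=\gamma(x^k;h^k)\to0$. Put
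$$e^k_a=\min\big\{\varepsilon_k,\ (h^k_a(x^k)-h^k_a)^+\big\}.$$
Then $x^k\in\operatorname{Eq}(h^k+e^k)$, so $x^k\in E(g+e^k)$. Since $\|e^k\|\to0$, closedness gives $x\in E(g)$.

We now verify the hypothesis of Lemma 3.5. Take the common data, write $x^j=s^j$, and include each $x^j_a$ in $\Xi_a$. Agents 1 and 2 each report a label $j_a\in J\sqcup\{0\}$ and a bit $b_a$. For $j\in J$, *agreement $j$* is the profile with
$$\xi=x^j,\qquad j_1=j_2=j,\qquad b_1=b_2=0.$$
The cost of agent $a$ is the sum of the following terms.

- A price $-g^j_a(\xi_a,x^j_{-a})$, where $j=j_2$ if $a=1$ and $j=j_1$ otherwise. The price is zero if $j=0$.
- A surcharge $4\eta$ if the profile is not an agreement.
- A fine $1$ if the profile is not an agreement and either $a=1$ and $b_1=b_2$, or $a=2$ and $b_1\ne b_2$.

Let $g\in\mathcal K$ and $x\in E(g)$. Choose $j$ with $\|g-g^j\|\le\eta$ and $d(x,x^j)\le\eta$. At agreement $j$, each agent pays at most $2\eta$ in $c+g$. A unilateral deviation does not produce an agreement and does not change the label in the deviator's price. The deviator therefore pays at least $-2\eta+4\eta$. Thus agreement $j$ is an equilibrium, which proves (ii).

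At a profile that is not an agreement, the fined agent saves at least $1-2\eta>\frac12$ by changing its bit. A profile with gap at most $\varepsilon\le\frac12$ is consequently an agreement, say $j$. From there, every agent can switch to any action without being fined. Accounting for the surcharge and the discretization errors gives
$$\gamma(x^j;g-g^j)\le\varepsilon+8n\eta.$$
This proves (i). □

## 5 Closure in mixed strategies

The preceding construction eliminates unwanted profiles by a game of matching pennies. That device fails in mixed strategies, where equilibria always exist. We now identify the additional restriction that this imposes on the limit.

### 5.1 Stable sections

A *family* is a continuous map $w\mapsto g^w$ from a closed ball $B\subset\mathbb R^k$, centered at the origin, into $\mathcal G$. The graph of $E$ over the family is
$$\Gamma=\{(w,\mu)\in B\times P:\mu\in E(g^w)\}.$$
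It is compact if $\operatorname{gph}E$ is closed.

Write $Z^+$ for the one-point compactification of $Z$. For a closed set $U\subset B\times P$, let $U^\circ$ be its part over $\operatorname{int}B$. For each $\ell\ge0$, forgetting $\mu$ is a proper map and so induces
$$\operatorname{pr}:(U^\circ\times\mathbb R^\ell)^+\longrightarrow(\operatorname{int}B\times\mathbb R^\ell)^+=\mathbb S^{k+\ell}.$$

**Definition 5.1** (*Stable section*) A compact set $\Gamma\subset B\times P$ has a *stable section* if, for every closed neighborhood $U$ of $\Gamma$, there are $\ell\ge0$ and a continuous map
$$\varphi:\mathbb S^{k+\ell}\to(U^\circ\times\mathbb R^\ell)^+$$
such that $\operatorname{pr}\circ\varphi$ has degree one.

In other words, the projection of each neighborhood has a right homotopy inverse after sufficiently many suspensions. If each neighborhood contains the graph of a continuous map $B\to P$, the condition holds with $\ell=0$.

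The next lemma is an elementary version of the correspondence in [8,9].

**Lemma 5.2** (Fixed-point form) *Let $\Gamma\subset B\times P$ be compact.*

(a) *Suppose that for every neighborhood $U$ of $\Gamma$ there are a nonempty compact convex set $\Theta$ in a Euclidean space and continuous maps $f:B\times\Theta\to\Theta$ and $\kappa:\Theta\to P$ such that*
$$f(w,\theta)=\theta\quad\Longrightarrow\quad(w,\kappa(\theta))\in U.\tag{5.1}$$
*Then $\Gamma$ has a stable section.*

(b) *Suppose that $\Gamma$ has a stable section. For every neighborhood $U$ of $\Gamma$ and every compact $W\subset\operatorname{int}B$, there are a closed Euclidean ball $\Theta$ and continuous maps $f:W\times\Theta\to\Theta$ and $\kappa$ satisfying (5.1). Here $\kappa$ takes values in $P$ and is defined on a closed subset of $\Theta$ containing all the fixed points.*

*Proof* (a) Let $U$ be a closed neighborhood and apply the hypothesis to its interior, with $\Theta\subset\mathbb R^\ell$. Let $\bar y$ be the projection of $y\in\mathbb R^\ell$ onto $\Theta$, and put $v(w,y)=y-f(w,\bar y)$. By compactness, there is $\varepsilon>0$ such that $|v(w,y)|<\varepsilon$ implies $(w,\kappa(\bar y))\in U$. Define
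$$\varphi(w,y)=\Big(w,\ \kappa(\bar y),\ \frac{v(w,y)}{\varepsilon-|v(w,y)|}\Big)\qquad\text{if }|v(w,y)|<\varepsilon,$$
and send all other points of $(\operatorname{int}B\times\mathbb R^\ell)^+$ to infinity. This map is continuous. Replacing $f$ by $tf$, $t\in[0,1]$, deforms $\operatorname{pr}\circ\varphi$ to the map obtained with $v=y$, which has degree one.

(b) We may assume that $U$ is closed. Identify $\mathbb S^{k+\ell}$ with the unit sphere in $\mathbb R^{k+\ell+1}$, and let $e(w)$ be the point corresponding to $(w,0)$. By Hopf's theorem, a self-map of a sphere of degree one is homotopic to the identity [13, Corollary 4.25]. Choose a homotopy $\psi_t$, $t\ge0$, with $\psi_t=\operatorname{pr}\circ\varphi$ for $t\le1$ and $\psi_t=\mathrm{id}$ for $t\ge2$. Put
$$f(w,y)=y-|y|\,\psi_{|y|}(y/|y|)+e(w),\qquad f(w,0)=e(w).$$
Since $|f|\le5$, we can take $\Theta$ to be the ball of radius 5. A point $y$ is fixed exactly when $|y|=1$ and $\operatorname{pr}(\varphi(y))=e(w)$. On the closed set $(\operatorname{pr}\circ\varphi)^{-1}(e(W))$, let $\kappa(y)$ be the $P$-component of $\varphi(y)$. Then (5.1) holds. □

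### 5.2 Characterization

**Theorem 5.3** (Limits of games in mixed strategies) *For a rule $E:\mathcal G\rightrightarrows P$, the following are equivalent:*

(a) *$E$ is a limit of classical games;*

(b) *$E$ is asymptotically monotone, and its graph over every family has a stable section;*

(c) *$E$ is asymptotically monotone, and its graph over every linear family of separable perturbations has a stable section;*

(d) *$E$ is realized exactly by finite games, and also by unconstrained games with Lipschitz costs.*

*Proof* The implications (b)⇒(c) and (d)⇒(a) are immediate.

Suppose that $c^\nu\to E$. Asymptotic monotonicity follows from Theorem 3.4. Let $U$ be a neighborhood of the graph $\Gamma$ over a family. For some $\nu$, all pairs $(w,\mu)$ with $\gamma(\mu;c^\nu+g^w)\le1/\nu$ lie in $U$. Otherwise, compactness, (2.1) and Definition 3.1(a) would produce a point of $\Gamma$ outside the interior of $U$.

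The costs $c^\nu+g^w$, $w\in B$, are uniformly equicontinuous. We can therefore restrict the strategies to finite sets so fine that, for all $w$, every mixed equilibrium of the restricted game has gap at most $1/\nu$ in $c^\nu+g^w$. These equilibria are the fixed points of Nash's map [23], a self-map of a product of simplices that is jointly continuous in the profile and the costs. Lemma 5.2(a) now gives (b).

It remains to prove (c)⇒(d), for which we use Lemma 3.5. In the game we construct, the reports of two agents solve a fixed-point problem. Its solution proposes prices $w$, together with a profile that $E$ approximately selects for the perturbation $-w$. The prices adjust until the agents are willing to play that profile. Monotonicity then transfers the selection to the true perturbation.

*Step 1: Discretization.* Take the common data, write $\mu^j=s^j$, and let $\|g\|\le H$ on $\mathcal K$. Put $k=\sum_a|\Xi_a|$. Let $\Delta\subset\mathbb R^k$ be the product of the probability simplices on the $\Xi_a$, viewed also as a subset of $P$.

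Choose continuous partitions of unity $\{\phi_{a,\xi}:\xi\in\Xi_a\}$ on $X_a$, with $\phi_{a,\xi}$ supported within distance $r$ of $\xi$. For $\mu\in P$ and $w\in\mathbb R^k$, define $[\mu]\in\Delta$ and a separable perturbation $u^w$ by
$$[\mu]_{a,\xi}=\int\phi_{a,\xi}\,d\mu_a,\qquad u^w_a(x)=\sum_\xi w_{a,\xi}\,\phi_{a,\xi}(x_a).$$
For $m\in\Delta$, the discrete gap under prices $w$ is
$$\beta(m,w;g)=\langle m,w\rangle+\sum_a\Big[g_a(m)-\min_{\xi\in\Xi_a}\big(g_a(\xi,m_{-a})+w_{a,\xi}\big)\Big]\ \ge0.$$
The partitions of unity couple $\mu_a$ with $[\mu]_a$ while moving points by at most $r$. Consequently $d(\mu,[\mu])\le\eta$, and
$$\gamma(\mu;h+u^w)\le\beta([\mu],w;h)+4n\eta\qquad\text{for }h\in\mathcal K\cup(\mathcal K-\mathcal K).\tag{5.2}$$
For $g\in\mathcal K$ and $m,m'\in\Delta$, we also have
$$\beta(m',w;g)\le\beta(m,w;g)+\langle m'-m,w\rangle+2nH|m'-m|_1.\tag{5.3}$$
Choose $\sigma>0$ with $(2nH+\operatorname{diam}X)\sigma\le\eta$, and then choose
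$$\lambda\ge\max\big\{4kH,\ \ 11k\eta/\sigma,\ \ k(1+4n^2H)/\sigma^2\big\}.$$

*Step 2: The fixed-point problem.* Let $W=[-\lambda,\lambda]^k$. Apply (c) and Lemma 5.2(b) to the family $w\mapsto-u^w$, on a ball containing $W$ in its interior. Denote the resulting ball and map by $\Theta_0$ and $f_0$. Compose the map $\kappa$ with $[\,\cdot\,]$, and extend the result by Tietze's theorem to a continuous map $\Theta_0\to\Delta$, again called $\kappa$.

By taking $U$ sufficiently small, we obtain the following property. Whenever $f_0(w,\theta)=\theta$, there are $w'$ and $\mu'\in E(-u^{w'})$ with
$$d(\kappa(\theta),[\mu'])\le\eta,\qquad\beta([\mu'],w';g)\le\beta(\kappa(\theta),w;g)+\eta\quad\text{for all }g\in\mathcal K.\tag{5.4}$$

These fixed points may capture only part of $E$, so we add further ones. Put $\Theta=\Theta_0\times[0,1]$, identify $\Theta_0$ with $\Theta_0\times\{0\}$, and choose distinct points $\theta^j\in\Theta_0\times\{1\}$ for $j\in J$. Set
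$$m^j=[\mu^j],\qquad p^j_{a,\xi}=-g^j_a(\xi,m^j_{-a}).$$
Extend $\kappa$ continuously to $\Theta\to\Delta$ with $\kappa(\theta^j)=m^j$. Choose a continuous $\bar p:\Theta\to\mathbb R^k$ that vanishes on $\Theta_0$ and has $\bar p(\theta^j)=p^j$. Define
$$p(\theta,m)=\bar p(\theta)+\lambda\big(m-\kappa(\theta)\big),$$
$$T=\big\{(\theta^j,m)\in\Theta\times\Delta:\ j\in J,\ \lambda|m-m^j|_\infty\le11\eta\big\}.$$
Let $\chi:\Theta\times\Delta\to[0,1]$ be continuous with zero set $T$. For $\theta=(\theta_0,\tau)$, put
$$f(\theta,m)=\big(1-\chi(\theta,m)\big)\,\theta+\chi(\theta,m)\,\Big(f_0\big(\lambda(m-\kappa(\theta)),\theta_0\big),\ 0\Big).$$

We claim that if $g\in\mathcal K$, $f(\theta,m)=\theta$ and $\beta(m,p(\theta,m);g)\le\varepsilon'\le1$, then some $(g',\mu')\in\operatorname{gph}E$ satisfies
$$d(m,\mu')=O(\eta),\qquad\gamma(\mu';g-g')\le\varepsilon'+O(\eta).\tag{5.5}$$

First suppose that $(\theta,m)\notin T$. Then $\theta\in\Theta_0$, the prices are $w=\lambda(m-\kappa(\theta))$, and $f_0(w,\theta)=\theta$. By (5.3),
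$$0\le\beta(\kappa(\theta),w;g)\le\varepsilon'-\lambda|m-\kappa(\theta)|_2^2+2nH|m-\kappa(\theta)|_1.$$
Since $|m-\kappa(\theta)|_1\le2n$, the choice of $\lambda$ gives $|m-\kappa(\theta)|_1\le\sigma$. It follows that $\beta(\kappa(\theta),w;g)\le\varepsilon'+\eta$. Now (5.4) and (5.2) give (5.5) with $g'=-u^{w'}$.

Next suppose that $(\theta,m)\in T$, with $\theta=\theta^j$. Then $|m-m^j|_1\le\sigma$ and $|p(\theta,m)-p^j|_\infty\le11\eta$. Using (5.3) and $|p^j|_\infty\le H$, we get
$$\beta(m^j,0;g-g^j)=\beta(m^j,p^j;g)\le\varepsilon'+O(\eta).$$
By (5.2), the pair $(g^j,\mu^j)$ satisfies (5.5). This proves the claim.

*Step 3: The game.* Let $\delta>0$ be small. Let $Z$ be a $\delta$-net of $\Theta\times\Delta$ in the Euclidean norm, chosen as the product of a finite subset of $\Theta$ containing all the $\theta^j$ and a finite subset of $\Delta$. Agent 1 reports $z=(\theta,q)\in Z$, agent 2 reports $z'=(\theta',q')\in Z$, and the other agents only choose actions.

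Write $e_\xi$ for the vertex of a simplex corresponding to $\xi$. Define the targets
$$Y=\big(f(z'),\,q'_1,\,e_{\xi_2},\dots,e_{\xi_n}\big),\qquad Y'=\big(\theta,\,e_{\xi_1},\,q_2,\dots,q_n\big)$$
in $\Theta\times\Delta$. The costs are
$$\begin{aligned}
c_1&=p_{1,\xi_1}(z')+\delta^{-2}|z-Y|^2,\\
c_2&=p_{2,\xi_2}(z)+\delta^{-2}|z'-Y'|^2,\\
c_a&=p_{a,\xi_a}(z)\qquad(a\ge3).
\end{aligned}$$
An agent's price vector and target depend only on the other agents' strategies. We choose $\delta$ after all the objects in Steps 1 and 2, and the displacement $\rho$ after $\delta$.

*Step 4: Verification of (i).* Let $g\in\mathcal K$, and consider a mixed profile with gap at most $\varepsilon\le\frac12$ in $c+g$. Let $m\in\Delta$ be the distribution of its actions, and put $\bar\theta=\mathbb E\theta$.

By independence, $\mathbb E|z-Y|^2=\mathbb E|z-\mathbb EY|^2+\mathbb E|Y-\mathbb EY|^2$. Agent 1 can keep its action and report a grid point nearest to $\mathbb EY$, which changes its $g$-cost by at most $2\eta$. The same applies to agent 2. Since $\varepsilon+2\eta\le1$,
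$$\mathbb E|z-\mathbb EY|^2\le2\delta^2,\qquad\mathbb E|z'-\mathbb EY'|^2\le2\delta^2.\tag{5.6}$$

Read these inequalities coordinatewise, with errors measured in mean square. First, $q'_1$ is close to $m_1$, and $q_a$ is close to $m_a$ for $a\ge2$. The imitation terms then show that both $q$ and $q'$ are close to $m$, and that $\theta'$ is close to $\bar\theta$. Finally, $\theta$ is close to $\mathbb Ef(z')$, and hence to $f(\bar\theta,m)$. Therefore, as $\delta\to0$,
$$\mathbb E|z-(\bar\theta,m)|^2+\mathbb E|z'-(\bar\theta,m)|^2+|f(\bar\theta,m)-\bar\theta|\to0,$$
uniformly over $g\in\mathcal K$ and all such profiles.

The expected prices thus approach $p(\bar\theta,m)$. Considering deviations that change only the action, we obtain
$$\beta\big(m,p(\bar\theta,m);g\big)\le\varepsilon+2n\eta+o(1).$$
By compactness, the distance from $(\bar\theta,m)$ to the set $\{(\theta,m'):f(\theta,m')=\theta\}$ also tends to zero uniformly. For small $\delta$, that set therefore contains a pair $(\theta^*,m^*)$ with
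$$d(m,m^*)\le\eta,\qquad\beta\big(m^*,p(\theta^*,m^*);g\big)\le\varepsilon+(2n+1)\eta\le1.$$
The given profile is within $\rho\le\eta$ of $m$, so (5.5) proves (i).

*Step 5: Verification of (ii).* Let $g\in\mathcal K$ and $\mu\in E(g)$. Choose $j$ with $\|g-g^j\|\le\eta$ and $d(\mu,\mu^j)\le\eta$. Restrict $c+g$ to reports with $\theta=\theta'=\theta^j$, and take a mixed equilibrium of this restricted finite game. Let $m$ be its action distribution and put $t=\lambda(m-m^j)$.

Every strategy in the support is a best response. The argument for (5.6) thus applies to each supported report separately, and shows that all supported $q$ and $q'$ lie within a constant multiple of $\delta$ of $m$. For small $\delta$, the expected prices are within $\eta/2$ of $p^j+t$. Comparing actions while keeping the report fixed gives
$$g_a(\xi,m_{-a})+p^j_{a,\xi}+t_{a,\xi}\le g_a(\xi',m_{-a})+p^j_{a,\xi'}+t_{a,\xi'}+3\eta$$
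whenever $m_{a,\xi}>0$ and $\xi'\in\Xi_a$. For every action $\xi$ we also have
$$|g_a(\xi,m_{-a})+p^j_{a,\xi}|\le\eta+H|m-m^j|_1\le\eta+\tfrac14|t|_\infty.$$
Hence $t_{a,\xi}-t_{a,\xi'}\le5\eta+\frac12|t|_\infty$ whenever $m_{a,\xi}>0$.

The entries of $t_a$ sum to zero, and a positive entry occurs only where $m_{a,\xi}>0$. Comparing the largest and smallest entries gives $|t|_\infty\le10\eta$. For small $\delta$, every supported report $z'$ therefore lies in $T$, so $f(z')=\theta^j$.

Both targets now have $\Theta$-component $\theta^j$ almost surely. Replacing $\theta^j$ in a report by another grid point raises the quadratic cost by at least a positive constant that depends only on $\delta$ and the grid. For sufficiently small $\rho$, this constant exceeds the change in the $g$-cost, uniformly in $g\in\mathcal K$. The restricted equilibrium is thus an equilibrium of the full game. Since $|m-m^j|_1\le\sigma$, it lies within $4\eta$ of $\mu$. This proves (ii), and Lemma 3.5 gives (d). □

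### 5.3 Insufficiency of homological degree

One might expect the topological condition to reduce to degree one in homology. It does not.

**Proposition 5.4** (The Hopf rule) *There is an asymptotically monotone rule $E:\mathcal G\rightrightarrows P$ with the following properties.*

(a) *Over every family on a ball $B\subset\mathbb R^k$, each neighborhood of the graph contains a continuous image of a compact oriented $k$-manifold $M$ such that the induced map $(M,\partial M)\to(B,\partial B)$ has degree one. In particular, $E$ has nonempty values.*

(b) *$E$ is not a limit of classical games.*

*Proof* Let $V\subset\mathbb C^2$ be a real four-dimensional simplex containing the closed unit ball. Barycentric coordinates identify $z\in V$ with a measure $\alpha_1(z)$ on five fixed points of $X_1$. Embed the sphere $\mathbb{CP}^1$ of complex lines $L\subset\mathbb C^2$ into a simplex of measures on $X_2$ by a map $\alpha_2$. Fix pure strategies for any other agents, and write $\mu(z,L)$ for the resulting profile. Define
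$$R(g,L)=\operatorname*{argmin}_{z\in V}\Big\{\tfrac12|z|^2+g_1(\mu(z,L))\Big\},$$
$$E(g)=\big\{\mu(z,L):\ z=R(g,L),\ z\in L\big\}.$$
Since $g_1(\mu(z,L))$ is affine in $z$, the map $R$ is single-valued and continuous.

Suppose that $\mu(z^i,L^i)\in E(g^i)$ has gap $\varepsilon_i\to0$ in $g-g^i$. Then $z^i$ is an $\varepsilon_i$-minimizer in the problem defining $R(g,L^i)$. Passing to the limit proves asymptotic monotonicity.

(a) Let $N=\{(z,L)\in\mathbb C^2\times\mathbb{CP}^1:z\in L\}$. This is an oriented four-manifold. Its projection to $\mathbb C^2$ is proper and biholomorphic away from the origin, so it has degree one.

Approximate $(w,L)\mapsto R(g^w,L)$ by a smooth map $R'$ such that zero is a regular value of $z-R'(w,L)$ on $B\times N$ and on its boundary. The zero set $M$ is a compact oriented $k$-manifold. With the appropriate orientation, its degree over $B$ equals the degree of $(z,L)\mapsto z-R'(w,L)$. That degree is one because $R'$ is bounded. For a sufficiently close approximation, the map
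$$(w,z,L)\mapsto\big(w,\mu(R(g^w,L),L)\big)$$
sends $M$ into the prescribed neighborhood of the graph. Taking a constant family shows that $E(g)\neq\emptyset$.

(b) On the unit ball $B\subset\mathbb C^2$, choose a linear separable family with $g^w_1(\mu(z,L))=-\operatorname{Re}\langle w,z\rangle$. Then $R(g^w,L)=w$, and the graph is
$$\Gamma=\{(w,\mu(w,L)):w\in B,\ w\in L\}.$$
The inverse of $\alpha_2$ extends continuously to a neighborhood of its image in $P_2$. Denote the extension by $L(\mu_2)$, and let $z(w,\mu)$ be the orthogonal projection of $w$ onto $L(\mu_2)$. Choose a closed neighborhood $U$ of $\Gamma$ on which these maps are defined and $|z-w|\le\frac12$.

Let $N_0=\{(z,L)\in N:|z|<\frac12\}$. Its compactification $N_0^+$ is the Thom space of the tautological line bundle over $\mathbb{CP}^1$, and is homeomorphic to $\mathbb{CP}^2$. Send $(w,\mu)$ to $(z(w,\mu),L(\mu_2))$ when $|z|<\frac12$, and to infinity otherwise. Since $|z|\ge\frac12$ over $\partial B$, this defines the first of the continuous maps
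$$(U^\circ)^+\longrightarrow N_0^+\longrightarrow\{z\in\mathbb C^2:|z|<\tfrac12\}^+=\mathbb S^4,$$
where the second forgets $L$. The linear homotopy from $z$ to $w$ deforms their composite to $\operatorname{pr}$ followed by a collapse of degree one.

A stable section would therefore give maps
$$\mathbb S^{4+\ell}\longrightarrow\Sigma^\ell\mathbb{CP}^2\longrightarrow\mathbb S^{4+\ell}$$
whose composite has degree one, where $\Sigma$ denotes suspension. The generator of $H^{4+\ell}(\Sigma^\ell\mathbb{CP}^2;\mathbb Z/2)$ would then pull back nontrivially to the first sphere. But this generator is the Steenrod square $Sq^2$ of the generator in degree $2+\ell$ [13, Sect. 4.L], and that class pulls back to zero. Naturality of $Sq^2$ gives a contradiction. By Theorem 5.3, $E$ is not a limit. □

## 6 Consequences

The penalty method of [25, Proposition 4.13] approximates a Generalized Nash game by unconstrained games under a Slater-type condition. Theorem 4.1 gives the exact condition for some unconstrained approximation to exist in the sense of Definition 3.1.

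**Corollary 6.1** (Removal of coupled constraints) *In the pure setting, for any game $c$, the rule $\operatorname{Eq}(c+\cdot)$ is realized exactly by unconstrained Lipschitz games if and only if its graph is closed.*

*Proof* The rule is Maskin monotone by (2.1), so Theorem 4.1 applies. □

In the mixed setting, convexity gives a simple way to verify the topological condition.

**Corollary 6.2** (Variational equilibria) *Let $\Phi:P\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and convex. The rule*
$$E(g)=\Big\{\mu\in P:\ \mu\in\operatorname*{argmin}_{\mu'\in P}\Big[\Phi(\mu')+\sum_ag_a(\mu'_a,\mu_{-a})\Big]\Big\}$$
*is realized exactly by the mixed equilibria of finite games.*

*Proof* If $\mu^i\in E(g^i)$, then $\mu^i$ solves the corresponding minimization problem for $g$ up to an error $\gamma(\mu^i;g-g^i)$. Lower semicontinuity of $\Phi$ gives asymptotic monotonicity.

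For separable $g$, the set $E(g)$ is nonempty, compact and convex. By Cellina's theorem [4], every neighborhood of the graph of an upper semicontinuous mapping on a ball with such values contains the graph of a continuous function. Condition (c) of Theorem 5.3 therefore holds with $\ell=0$. □

When $\Phi$ is the indicator of a nonempty closed convex set, this rule gives the normalized equilibria of Rosen [24], with equal weights, for a shared constraint on the mixed strategies. When $\Phi$ is a positive multiple of a sum of relative entropies, it gives logit equilibria [19]. In each case a single sequence of finite games serves for all perturbations.

Finally, we compare limit rules with the mixed Nash rule $g\mapsto\operatorname{Eq}(g)$ itself.

**Corollary 6.3** (Coarsenings and refinements) *In the mixed setting:*

(a) *every asymptotically monotone rule with $E(g)\supset\operatorname{Eq}(g)$ for all $g$ is realized exactly by finite games;*

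(b) *if a limit of classical games satisfies $E(g)\subset\operatorname{Eq}(g)$ for all $g$, then $E=\operatorname{Eq}$.*

*Proof* (a) The rule $\operatorname{Eq}$ is the limit of the constant sequence of zero games, so its graphs have stable sections. Definition 5.1 passes to compact supersets, and Theorem 5.3 applies.

(b) Fix $\mu\in P$ and $r>0$, and construct $[\,\cdot\,]$ and $u^w$ as in Step 1 of the proof of Theorem 5.3. Take $f_0$ and $\kappa:\Theta_0\to\Delta$ as in Step 2, with $W=[-1,1]^k$. By Brouwer's theorem, the map $\theta\mapsto f_0([\mu]-\kappa(\theta),\theta)$ has a fixed point. Letting $U$ shrink to the graph and using compactness, we obtain
$$\mu'\in E(-u^w)\qquad\text{with}\qquad w=[\mu]-[\mu'].$$
Since $\mu'$ is an equilibrium of $-u^w$, we have $\langle w,[\mu]-[\mu']\rangle\le0$. Thus $w=0$, so $\mu'\in E(0)$ and $d(\mu,\mu')\le2r$. As $r$ is arbitrary and $E(0)$ is closed, $E(0)=P$. Maskin monotonicity now gives $\operatorname{Eq}(g)\subset E(g)$ for every $g$. □
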